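# Information Spillage and the Limits of Hodge-Aware Learning on Simplicial Meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

Simplicial convolutional filters preserve the gradient, curl and harmonic subspaces, but they can only rescale harmonic signals. Nonlinearities lift this restriction, and they also spill information between the subspaces. We determine, up to constant factors, the best tradeoff between these two effects. The setting is a fine quasi-uniform mesh of a fixed Lipschitz polyhedral domain with holes in $\mathbb R^d$, with signals of order $1\le k<d$. Errors are relative and worst-case, and constants depend on the domain and the mesh regularity but not on the mesh size.

First, we consider any continuous network that fixes zero and whose receptive radius is at most a small constant fraction of the mesh diameter. If its gradient-to-curl spillage is $\varepsilon$, then its harmonic response is within $O(\varepsilon)$ of a scalar gain that is $O(\varepsilon)$-Lipschitz in the logarithm of the input amplitude. Second, a single elementwise activation realizes every such gain with error and spillage $O(\varepsilon)$. Hence, in this range of radii, depth, width and convolution order improve the tradeoff by at most a constant factor. In particular, selecting one of several holes has constant cost, while saturating over a large dynamic range $\rho$ costs spillage $\Theta(1/\log\rho)$.

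## 1 Introduction

The Hodge decomposition splits a signal on a simplicial complex (SC) into gradient, curl and harmonic parts. For edge flows, the harmonic part records circulation around holes, which makes it useful for tasks such as classifying trajectories (Schaub et al., 2020). A learning method should ideally process this part flexibly without mixing the three subspaces.

Yang, Leus & Isufi (2025) study this goal for simplicial complex convolutional neural networks (SCCNNs). Their Theorem 14 shows that the linear filters preserve all three subspaces and are expressive on the gradient and curl spaces. Two limitations remain. On the harmonic space, a filter is a multiple of the identity. Moreover, the activation destroys invariance, an effect they call *information spillage* and illustrate numerically.

It is natural to hope that a better architecture removes both limitations. Later layers might cancel the spillage of earlier ones, or positional features might tell the network which hole it is near. We show how far such improvements can go on meshes of a fixed domain (Assumption 1).

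**Contributions**

- In Section 3, we quantify spillage for arbitrary local networks. These include SCCNNs and message-passing networks, and may be tailored to the given mesh.
- In Section 4, we show that small spillage forces the harmonic response to be nearly a slowly varying scalar gain, for radii up to a constant fraction of the diameter. We also construct activations that realize all these gains.
- In Section 5, we combine the two results into matching upper and lower bounds for every target response. We apply them to hole selection, saturation and tanh.

Section 6 discusses related works. The proofs are in the appendices.

## 2 Background

### 2.1 Simplicial signals and Hodge decomposition

Let $B_l$ be the incidence matrix between the oriented $(l-1)$- and $l$-simplices of an SC. Fix an order $k$, let $n$ be the number of $k$-simplices, and set $L_k=B_k^\top B_k+B_{k+1}B_{k+1}^\top$. Then $\mathbb R^n$ is the orthogonal sum of

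$$\mathcal G=\operatorname{im}B_k^\top,\qquad \mathcal H=\ker L_k,\qquad \mathcal C=\operatorname{im}B_{k+1},$$

the gradient, harmonic and curl spaces. We write $P_{\mathcal G},P_{\mathcal H},P_{\mathcal C}$ for the orthogonal projections and $\|\cdot\|$ for the Euclidean norm. Signals in $\mathcal G\oplus\mathcal H$ are *curl-free*, and those in $\mathcal C\oplus\mathcal H$ are *div-free*. The dimension of $\mathcal H$ is the $k$th Betti number.

A simplicial convolutional filter of order $T$ is a sum of two polynomials of degree at most $T$, one in each term of $L_k$. An SCCNN layer filters the signals $x_k$, $B_k^\top x_{k-1}$ and $B_{k+1}x_{k+1}$, adds the results and applies an elementwise activation.

### 2.2 Meshes

The following assumption is in force throughout, except in Remark 9.

**Assumption 1.** The set $\Omega\subset\mathbb R^d$ is a bounded, connected polyhedral domain whose boundary is locally a Lipschitz graph. We have $1\le k\le d-1$, and the $k$th Betti number of $\Omega$ is positive. The SC triangulates $\bar\Omega$. Its simplices have diameter at most $1/N$, each $d$-simplex contains a ball of radius $\vartheta/N$, and $N\ge N_0$.

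The standard example is a fine triangulation of a planar region with holes, with $k=1$. The positive constants $N_0,c_0,c,C$, and those implicit in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$, depend only on $\Omega$, $k$ and $\vartheta$.

Two simplices of any orders are one *hop* apart if they share a vertex. By volume comparison, $n\asymp N^d$ and a ball of radius $1/N$ meets $O(1)$ simplices. Any two points of $\bar\Omega$ are joined by a path of bounded length, so the hop diameter is $\Theta(N)$.

## 3 Local networks and their spillage

**Definition 2** (Local network). An *$r$-local network* is a continuous map $F:\mathbb R^n\to\mathbb R^n$ with $F(0)=0$ whose output at each simplex depends only on the inputs within $r$ hops.

Consider an $L$-layer SCCNN of order $T$ and any width, with zero inputs at the other simplex orders and an activation that fixes zero. It is $L(2T+1)$-local. Biases and fixed side inputs are covered by passing to $F-F(0)$.

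We assume no weight sharing, equivariance or Lipschitz bound. Every simplex may know the whole mesh and a basis of $\mathcal H$. Only its access to the input signal is restricted.

**Definition 3** (Spillage and harmonic response). The *spillage* of $F$ is

$$\operatorname{spill}(F)=\max_{\square\in\{\mathcal G,\mathcal H,\mathcal C\}}\ \sup_{0\ne x\in\square}\frac{\|(I-P_\square)F(x)\|}{\|x\|}.$$

Its *harmonic response* is the map $\phi_F:\mathcal H\to\mathcal H$ given by $\phi_F(h)=P_{\mathcal H}F(h)$. We compare responses by

$$\operatorname{dist}(\phi,\phi')=\sup_{h\ne0}\frac{\|\phi(h)-\phi'(h)\|}{\|h\|}.$$

For linear maps, zero spillage is the Hodge-invariance of Yang et al. (2025).

*Example* 4. For continuous elementwise functions $f_1,f_2$ that fix zero, the local network

$$F(x)=ax+B_k^\top f_1(B_kx)+B_{k+1}f_2(B_{k+1}^\top x)$$

has zero spillage. Terms of this form appear in simplicial Kuramoto models (Millán et al., 2020). Thus, nonlinear learning on $\mathcal G$ and $\mathcal C$ needs no spillage. The harmonic response, however, is still $h\mapsto ah$.

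## 4 From small spillage to a scalar gain

The stability theory of filters uses the integral Lipschitz condition on frequency responses (Gama et al., 2020). The same condition governs spillage, with amplitude in place of frequency.

**Definition 5** (Integral Lipschitz gain). For $g:(0,\infty)\to\mathbb R$, let

$$[g]=\sup_{s\ne t}\frac{|g(s)-g(t)|}{|\log(s/t)|}.$$

For differentiable $g$, this equals $\sup_t|tg'(t)|$.

**Theorem 6.** *Let $F$ be an $r$-local network with $r\le c_0N$. Suppose that $\|P_{\mathcal C}F(x)\|\le\varepsilon\|x\|$ for all $x\in\mathcal G$. Then there is a gain $g$ with $[g]\le C\varepsilon$ such that*

$$\|\phi_F(h)-g(\|h\|)\,h\|\le C\varepsilon\|h\|\qquad\text{for all }h\in\mathcal H.$$

The hypothesis concerns only the gradient and curl spaces, yet it controls the harmonic space. Up to $O(\varepsilon)$, all holes receive the same gain. The constant does not grow with $r$ or $N$.

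The proof, in Appendix B.1, compresses $F$ to a fixed coarse triangulation, on which it becomes an elementwise map. Small spillage makes that map nearly additive on each coarse $(k+1)$-simplex.

One might expect that $g$ can be taken constant. The next theorem shows that the conclusion cannot be strengthened in this way.

**Theorem 7.** *Let $[g]<\infty$, and apply $\sigma(t)=t\,g(|t|)$ elementwise, with $\sigma(0)=0$. Then $\operatorname{spill}(\sigma)\le C[g]$, and*

$$\|\sigma(h)-g(\|h\|/\sqrt n)\,h\|\le C[g]\,\|h\|\qquad\text{for all }h\in\mathcal H.$$

*Example* 8. For $0<\theta\le1$, let

$$\sigma_\theta(t)=t\,(1+t^2)^{-\theta/2}.$$

This activation is odd, increasing and 1-Lipschitz, so it meets the conditions that Yang et al. (2025) place on activations for orientation equivariance and stability. Its gain decreases from 1 to 0, so its worst-case relative distance from every linear activation is at least $1/2$. Nevertheless, $[g]\le\theta$, and its spillage is $O(\theta)$ at every amplitude and mesh size.

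*Remark* 9 (Role of the geometry). Theorem 7 fails on general SCs. Join two nodes by one edge and by $m$ disjoint paths of length $m$, all oriented in the same direction. Let $x$ and $z$ equal 1 on the single edge, and let them equal $1/m$ and $-1/m$, respectively, on all other edges. Then $x$ is a gradient, $z$ is div-free and $\|x\|^2=\|z\|^2=2$. Moreover,

$$\langle\sigma(tx),z\rangle=t\,\big(g(t)-g(t/m)\big).$$

Taking $t=\sqrt m$ shows that $\sigma_\theta$ has spillage at least $1/2-o(1)$ as $m\to\infty$.

## 5 How much spillage does a harmonic response cost?

Let $\phi:\mathcal H\to\mathcal H$ be a continuous target with $\phi(0)=0$. Its cost at radius $r$ is

$$\mathcal E_r(\phi)=\inf_{F\ r\text{-local}}\big\{\operatorname{spill}(F)+\operatorname{dist}(\phi_F,\phi)\big\}.$$

We compare this cost with a quantity that involves no network:

$$\kappa(\phi)=\inf_g\Big\{[g]+\sup_{h\ne0}\frac{\|\phi(h)-g(\|h\|)h\|}{\|h\|}\Big\}.$$

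Both take values in $[0,\infty]$.

**Theorem 10.** *For every target $\phi$ and every $0\le r\le c_0N$,*

$$c\,\kappa(\phi)\le\mathcal E_r(\phi)\le\mathcal E_0(\phi)\le C\,\kappa(\phi).$$

*The upper bound holds even when $F$ is restricted to a single odd elementwise activation. For $r\ge CN$, we have $\mathcal E_r(\phi)=0$.*

Thus, a network that sees a constant fraction of the mesh does no better, up to a constant factor, than an activation that sees one simplex. We give three consequences, each for $r\le c_0N$.

**Corollary 11** (Selecting holes). *If $\phi$ is linear, then $\mathcal E_r(\phi)\asymp\min_{a\in\mathbb R}\|\phi-aI\|$. In particular, the orthogonal projection onto a nonzero proper subspace of $\mathcal H$ costs at least $c$.*

Say that $F$ *saturates over the range $\rho$* if some nonzero $h\in\mathcal H$ satisfies

$$\|\phi_F(h)-h\|\le\tfrac14\|h\|,\qquad\|\phi_F(\rho h)\|\le\tfrac14\|\rho h\|.\tag{1}$$

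**Corollary 12** (Saturation). *For $\rho\ge C$, the infimum of the spillage over $r$-local networks that saturate over the range $\rho$ is $\Theta(1/\log\rho)$. The activation $\sigma_\theta$ with $\theta=2/\log\rho$ attains this order.*

**Corollary 13** (Removing the spillage of tanh). *The target $\phi(h)=P_{\mathcal H}\tanh(h)$ has $\mathcal E_r(\phi)\ge c$. In contrast, for each $0<\eta<1$ there is a filter $H$ of order $O(N\log(2/\eta))$ such that $x\mapsto H\tanh(Hx)$ has harmonic response $\phi$ and spillage at most $\eta$.*

Consequently, keeping the harmonic response of tanh while reducing its spillage to a fixed small tolerance takes radius $\Theta(N)$. Higher-order convolutions attain this order.

## 6 Related Works, Discussions and Conclusion

**Related works** The closest work is Yang et al. (2025), from which we take the notions of Hodge-invariance and information spillage. Liao et al. (2026) bound nonlinear leakage from above in terms of the input scale, for activations close to the identity near zero. Liu & Zhang (2026) find sharp locality costs for linear edge transports on cycles. Eitan et al. (2025) show that higher-order message passing cannot determine homology, whereas our networks may know the entire complex. We are not aware of an earlier quantitative tradeoff between spillage and harmonic response for general nonlinear networks.

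Several tools in the proofs are classical.

- Kalton & Peck (1979) related nearly additive functions to gains that are Lipschitz in $\log t$.
- Rochberg & Weiss (1983) and Kalton (1988) showed that such nonlinearities nearly commute with operators bounded on a range of $L^p$ spaces. Iwaniec & Sbordone (1994) used estimates of this kind for the continuous Hodge decomposition. Theorem 7 transfers this mechanism to meshes.
- Our coarse model uses the forms of Whitney (1957).
- Moving a homology representative away from a small region is familiar from the cleaning lemma for quantum codes (Bravyi & Terhal, 2009).

The main new step is the converse in Theorem 6, which shows that the Kalton–Peck gains account for all local networks.

**Discussions** Our constants depend on the domain, and we do not track them as holes shrink or multiply. The bounds are worst-case and use unweighted Hodge Laplacians, so spillage may be smaller on a particular data distribution. Global pooling, global normalization and precomputed spectral projections, such as those underlying Zheng et al. (2026), are not local and fall outside the lower bound.

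**Conclusion** On meshes of a fixed domain, Hodge-aware learning cannot be made expressive on the harmonic space while the radius is a small fraction of the diameter. Small spillage permits a slowly varying amplitude gain and, up to a proportional error, nothing else. A single activation already provides this freedom.

## A Estimates on meshes

Let $W$ map a simplicial signal to its Whitney form, and let $R$ integrate a form over simplices. We use the standard facts that $RW=I$ and that both maps intertwine the exterior derivative $\mathrm d$ with $B^\top$. Scaling to a reference simplex gives, for $l$-signals and $1\le q<\infty$,

$$\|Wx\|_{L^q}\asymp N^{l-d/q}\|x\|_q.\tag{2}$$

We write $q'$ for the conjugate exponent, and we use two published results.

- **(F1)** (McIntosh & Monniaux, 2018, Remark 3.2 and Theorem 4.3.) On $\Omega$, the operator $\mathrm d$ has closed range in $L^2$. For some $p_0>2$, the $L^2$-orthogonal projections onto exact forms and onto closed forms are bounded on $L^q$ for $p_0'\le q\le p_0$.
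- **(F2)** (Licht, 2019.) There is a projection $\pi$ onto Whitney forms that commutes with $\mathrm d$. It is bounded on every $L^q$, with norm controlled by $\Omega$, $q$ and the shape regularity of the mesh.

### A.1 Spectral gap and Hodge projections

**Lemma 14.** *(i) The nonzero singular values of $B_k$ and $B_{k+1}$ lie in $[c/N,C]$. (ii) For some $p\in(2,6]$ independent of $N$, the three Hodge projections have norm at most $C$ on $\ell^p$ and on $\ell^{p'}$.*

*Proof.* (i) The upper bound holds because rows and columns have $O(1)$ nonzero entries. For $x\in\operatorname{im}B_l^\top$, (F1) gives $Wx=\mathrm d\mu$ with $\|\mu\|_{L^2}\le C\|Wx\|_{L^2}$. Then $u=R\pi\mu$ satisfies $B_l^\top u=x$, and (2) gives $\|u\|\le CN\|x\|$.

(ii) Let $\Pi$ be either projection in (F1). Then $Q=R\pi\Pi W$ is a projection onto $\mathcal G$ or $\mathcal G\oplus\mathcal H$, respectively. By (2) and duality, $Q$ and $Q^\top$ have norm $O(1)$ on $\ell^q$ for $p_0'\le q\le p_0$.

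Let $P$ be the orthogonal projection with the same range. Since $PQ=Q$ and $PQ^\top=P$, we have the identity of Kerzman & Stein (1978),

$$PM=Q,\qquad M=I+Q-Q^\top.$$

Choose a constant $a\ge\|Q-Q^\top\|$ and set $t=1/(1+a^2)$. Skew-symmetry of $Q-Q^\top$ gives

$$\|I-tM\|^2\le(1-t)^2+t^2a^2=\frac{a^2}{1+a^2}<1.$$

By Riesz–Thorin interpolation with $\ell^{p_0}$, the norm of $I-tM$ on $\ell^p$ is at most $1-c$ for a fixed $p>2$ close to 2. A Neumann series bounds $M^{-1}$, and hence $P$, on $\ell^p$. Symmetry of $P$ gives the bound on $\ell^{p'}$. The three Hodge projections follow by taking differences. ∎

### A.2 A coarse model

Fix a triangulation $\mathcal K$ of $\bar\Omega$, independent of $N$, with incidence matrices $\partial_l$. We call its simplices and signals *coarse*, and those of the mesh *fine*. The mesh need not refine $\mathcal K$. We write $e_\tau$ for the unit signal on a simplex $\tau$.

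**Lemma 15.** *There are $\delta>0$ and open balls $U_1,\dots,U_m$ covering $\bar\Omega$, all independent of $N$, and matrices $X_j,Z_j$ from coarse to fine $k$-signals, with the following properties.*

1. *All entries are $O(n^{-1/2})$. In particular, $\|X_j\|,\|Z_j\|\le C$.*
2. *$X_j$ maps gradient signals to gradient signals and curl-free signals to curl-free signals. $Z_j$ does the same for curl signals and for div-free signals.*
3. *$Z_j^\top X_j=I$. For $\tau\ne\tau'$, the supports of $X_je_\tau$ and $Z_je_{\tau'}$ are at distance at least $\delta$.*
4. *The rows of $X_j$ and $Z_j$ vanish at simplices contained in the $\delta$-neighborhood $U_j^\delta$ of $U_j$.*
5. *For each $j$, every $h\in\mathcal H$ can be written as $h=P_{\mathcal H}X_j\alpha=P_{\mathcal H}Z_j\gamma$, where $\alpha,\gamma$ are coarse harmonic signals of norm at most $C\|h\|$.*

*Proof.* Let $\lambda_v$ be the barycentric coordinate of the coarse vertex $v$, and set

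$$O_\tau=\{y\in\bar\Omega:\lambda_v(y)\ge1/(d+2)\text{ for all }v\in\tau\}.$$

If $\tau'\ne\tau$ has the same order as $\tau$, then $\lambda_v$ vanishes on $\tau'$ for some $v\in\tau$. Hence there is $\delta_0>0$ such that $O_\tau$ and $\tau'$ are at distance at least $3\delta_0$ for all such pairs. We now fix $y\in\bar\Omega$ and build a pair of matrices whose rows vanish near $y$.

**1. The matrix $X$.** Every point of $\bar\Omega$ has a barycentric coordinate of at least $1/(d+1)$. So there is a smooth partition of unity $\{\varphi_v\}$ on $\mathbb R^d$ with $\operatorname{supp}\varphi_v\cap\bar\Omega\subset O_v$, in which one function equals 1 near $y$. For $\tau=[v_0,\dots,v_l]$, define

$$\omega_\tau=l!\sum_{i=0}^l(-1)^i\varphi_{v_i}\,\mathrm d\varphi_{v_0}\wedge\cdots\wedge\widehat{\mathrm d\varphi_{v_i}}\wedge\cdots\wedge\mathrm d\varphi_{v_l},\qquad [X^l]_{s\tau}=\int_s\omega_\tau,$$

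where the hat marks an omitted factor. Since $\sum_v\varphi_v=1$, we have $\mathrm d\omega_\tau=\sum_v\omega_{[v,\tau]}$. Terms that do not come from coarse simplices vanish on $\bar\Omega$. Stokes' theorem gives

$$B_{l+1}^\top X^l=X^{l+1}\partial_{l+1}^\top.\tag{3}$$

The entries of $X^l$ are $O(N^{-l})$, and column $\tau$ is supported within $1/N$ of $O_\tau$. For $l\ge1$, every $\omega_\tau$ vanishes near $y$.

**2. The matrix $Z$.** By pushing along a smooth inward field transversal to the boundary, choose a smooth map $\iota:\bar\Omega\to\Omega$ that moves points by less than $\delta_0/2$. The image of the coarse $k$-skeleton has measure zero because $k<d$. After a small translation, it misses $y$.

Choose a mollifier $\zeta$ whose radius is smaller than $\delta_0/2$, than the distance from $\iota(\bar\Omega)$ to the boundary, and than half the distance from $y$ to the image of the $k$-skeleton. Set

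$$[Z^l]_{s\tau}=\int_\tau\iota^*(\zeta*We_s).$$

Convolution and pullback commute with $\mathrm d$, so

$$B_{l+1}Z^{l+1}=Z^l\partial_{l+1}.\tag{4}$$

By (2), the entries are $O(\|We_s\|_{L^1})=O(N^{l-d})$. Column $\tau$ is supported within $\delta_0+1/N$ of $\tau$. For large $N$, the rows of $Z^k$ vanish in a fixed neighborhood of $y$.

**3. Duality.** For large $N$, columns of $X^l$ and $Z^l$ with different indices have supports at least $\delta_0$ apart. Thus $D_l=(Z^l)^\top X^l$ is diagonal. We have $D_0\mathbf 1=\mathbf 1$, and (3)–(4) give $D_{l+1}\partial_{l+1}^\top=\partial_{l+1}^\top D_l$. By induction, $D_l=I$.

Set $X=N^{k-d/2}X^k$ and $Z=N^{d/2-k}Z^k$. These satisfy properties 1–3. For large $N$, their rows vanish in a ball around $y$ whose radius does not depend on $N$. Finitely many of the concentric balls of half that radius cover $\bar\Omega$. Taking these as the $U_j$, with $\delta$ small and $N_0$ large, gives property 4.

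Finally, restrict $A=P_{\mathcal H}X_j$ and $A'=P_{\mathcal H}Z_j$ to coarse harmonic signals. The inner product of a curl-free and a div-free signal equals that of their harmonic parts. Hence

$$\langle A\alpha,A'\gamma\rangle=\langle X_j\alpha,Z_j\gamma\rangle=\langle\alpha,\gamma\rangle.\tag{5}$$

The coarse and fine harmonic spaces have the same dimension. Therefore $A^{-1}=A'^\top$ and $A'^{-1}=A^\top$, and both have norm at most $C$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 6

Choose $c_0$ and $N_0$ so that $(r+2)/N<\delta$ whenever $r\le c_0N$.

**Step I: Changing representatives.** Let $\{\chi_j\}$ be a Lipschitz partition of unity on $\bar\Omega$ subordinate to $\{U_j\}$. It acts on signals by evaluation at barycenters.

By Lemma 14(i), any $z\in\mathcal C$ equals $B_{k+1}w$ with $\|w\|\le CN\|z\|$. The pieces $z_j=B_{k+1}(\chi_jw)$ lie in $\mathcal C$, sum to $z$, and satisfy

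$$\|z_j\|\le\|\chi_jz\|+C\|w\|/N\le C\|z\|.$$

Every simplex within $r$ hops of the support of $z_j$ lies in $U_j^\delta$. Gradient signals split into gradient pieces in the same way, using $B_k^\top$.

Let $x$ be curl-free. Lemma 15 provides $\alpha_j$ such that $x_j=x-X_j\alpha_j$ is a gradient, has norm $O(\|x\|)$, and agrees with $x$ on $U_j^\delta$. By locality, $\langle F(x),z_j\rangle=\langle F(x_j),z_j\rangle$. Applying the hypothesis to each $x_j$ and summing gives

$$|\langle F(x),z\rangle|\le C\varepsilon\|x\|\|z\|\qquad(x\text{ curl-free},\ z\in\mathcal C).\tag{6}$$

Next, let $x,x'$ be curl-free with the same harmonic part, and let $h'\in\mathcal H$. Split the gradient $x'-x$ into $m$ pieces as above and add them one at a time. This gives curl-free signals $x=x^{(0)},\dots,x^{(m)}=x'$, each of norm $O(\|x\|+\|x'\|)$.

The difference $F(x^{(j)})-F(x^{(j-1)})$ is supported in $U_j^\delta$. Lemma 15 provides $\gamma_j$ such that $h'-Z_j\gamma_j$ lies in $\mathcal C$, has norm $O(\|h'\|)$, and agrees with $h'$ on $U_j^\delta$. We may therefore test the difference against this curl signal instead of $h'$. Applying (6) to both terms and summing over $j$ yields

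$$|\langle F(x)-F(x'),h'\rangle|\le C\varepsilon(\|x\|+\|x'\|)\|h'\|.\tag{7}$$

**Step II: Reduction to one scalar function.** Write $X=X_1$ and $Z=Z_1$, and define the coarse network $\psi(\alpha)=Z^\top F(X\alpha)$. Within $r$ hops of the support of $Ze_\tau$, the signal $X\alpha$ equals $\alpha_\tau Xe_\tau$ by property 3. Hence

$$[\psi(\alpha)]_\tau=\psi_\tau(\alpha_\tau)$$

for continuous functions $\psi_\tau$ with $\psi_\tau(0)=0$.

Fix a coarse $(k+1)$-simplex $\Delta$, with $k$-faces $\tau_i$ and incidence signs $s_i$. Put $f_i(t)=s_i\psi_{\tau_i}(s_it)$. If $\sum_it_i=0$, the values $s_it_i$ form a curl-free signal on $\Delta$. Since a simplex is acyclic, this signal has a potential on $\Delta$. Extending the potential by zero gives a coarse gradient $\alpha$ with $\alpha_{\tau_i}=s_it_i$ and $\|\alpha\|\le C\sum_i|t_i|$.

Now $X\alpha\in\mathcal G$ and $Z\partial_{k+1}e_\Delta\in\mathcal C$, so the hypothesis gives

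$$\Big|\sum_if_i(t_i)\Big|=|\langle F(X\alpha),Z\partial_{k+1}e_\Delta\rangle|\le C\varepsilon\sum_i|t_i|.\tag{8}$$

Write $\approx$ for equality up to $O(\varepsilon|t|)$. By (8), $f_i(t)\approx-f_j(-t)$ for $i\ne j$. There are $k+2\ge3$ faces, so for distinct $i,j,l$,

$$f_i(t)\approx-f_l(-t)\approx f_j(t)\approx-f_i(-t).$$

Thus the $f_i$ are approximately odd and approximately equal. In particular, $\psi_{\tau_i}(t)\approx f_i(t)$.

Because $\Omega$ is connected, any two coarse $d$-simplices are linked through shared facets. Since $k<d$, any two coarse $k$-simplices are then linked through common $(k+1)$-simplices, in a number of steps bounded in terms of $\mathcal K$. Let $f$ be the odd part of one $\psi_\tau$. With $\eta=C\varepsilon$, we obtain for all $\tau$ and all real $s,t$

$$|\psi_\tau(t)-f(t)|\le\eta|t|,\qquad|f(s+t)-f(s)-f(t)|\le\eta(|s|+|t|).\tag{9}$$

**Step III: Extracting the gain.** Fix $t>0$. Let $\xi(u)=f(ut)-uf(t)$ and $M=\max_{[0,1]}|\xi|$, which is finite by continuity. By (9),

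$$|\xi(2u)-2\xi(u)|\le\eta t\quad(0\le u\le\tfrac12),\qquad|\xi(u)+\xi(1-u)|\le\eta t\quad(0\le u\le1).$$

The first inequality bounds $|\xi|$ by $(M+\eta t)/2$ on $[0,\frac12]$. The second then gives $M\le M/2+3\eta t/2$, so $M\le3\eta t$. Consequently,

$$\Big|\frac{f(ut)}{ut}-\frac{f(t)}t\Big|\le6\eta\qquad(\tfrac12\le u\le1).$$

Set $g(2^j)=f(2^j)/2^j$ for $j\in\mathbb Z$, and interpolate linearly in $\log t$. Then $[g]\le6\eta/\log2$, and $|f(t)-t\,g(|t|)|\le12\eta|t|$ for all $t\neq0$.

**Step IV: Returning to the mesh.** Take nonzero $h,h'\in\mathcal H$, and write $h=P_{\mathcal H}X\alpha$ and $h'=P_{\mathcal H}Z\gamma$ as in property 5. Then $Z\gamma-h'\in\mathcal C$. By (7), (6) and Steps II–III, the following hold up to errors $O(\varepsilon\|h\|\|h'\|)$:

$$\langle F(h),h'\rangle\approx\langle F(X\alpha),h'\rangle\approx\langle F(X\alpha),Z\gamma\rangle\approx\sum_{\tau:\,\alpha_\tau\ne0}g(|\alpha_\tau|)\,\alpha_\tau\gamma_\tau.$$

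With $u=|\alpha_\tau|/\|h\|\le C$, we have

$$|\alpha_\tau|\,\big|g(|\alpha_\tau|)-g(\|h\|)\big|\le[g]\,\|h\|\,u|\log u|\le C\varepsilon\|h\|.$$

Up to the same error, the sum therefore equals $g(\|h\|)\langle\alpha,\gamma\rangle$, which is $g(\|h\|)\langle h,h'\rangle$ by (5). Taking the supremum over unit vectors $h'$ completes the proof. ∎

### B.2 Proof of Theorem 7

The activation is continuous at zero because $|g(t)|\le|g(1)|+[g]\,|\log t|$.

**Step I: Spillage.** Let $\square$ be a Hodge subspace. Take $x\in\square$ and $z\perp\square$ with $\|z\|=\|x\|$, and set $P=I-P_\square$. Let $x^j$ retain the entries of $x$ with magnitude in $[2^j,2^{j+1})$, and define $z^i$ likewise. Then

$$\Big\|\sigma(x)-\sum_jg(2^j)x^j\Big\|\le[g]\,\|x\|.$$

Since $Pz=z$ and $Px=0$,

$$\sum_jg(2^j)\langle x^j,z\rangle=\sum_{i,j}\big(g(2^j)-g(2^i)\big)\langle Px^j,z^i\rangle.\tag{10}$$

Take $p$ from Lemma 14 and set $\beta=1-2/p>0$. The bounds on the entries give

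$$\|x^j\|_p\le2^{(j+1)\beta}\|x^j\|^{2/p},\qquad\|z^i\|_{p'}\le2^{-i\beta}\|z^i\|^{2/p'}.$$

For $j\le i$, Lemma 14(ii) and the inequalities of Hölder and Young yield

$$|\langle Px^j,z^i\rangle|\le C\,2^{-\beta|i-j|}\big(\|x^j\|^2+\|z^i\|^2\big).$$

Exchanging the roles of $x$ and $z$ gives the same bound for $j>i$. Moreover, $|g(2^j)-g(2^i)|\le[g]\,|i-j|$ and $\sum_l|l|2^{-\beta|l|}<\infty$. Hence (10) is $O([g]\|x\|^2)$. Taking the supremum over $z$ gives $\|P\sigma(x)\|\le C[g]\|x\|$.

**Step II: Harmonic response.** For $0\ne h\in\mathcal H$, write $h=P_{\mathcal H}X_1\alpha$ as in Lemma 15. Lemma 14(ii) and the entry bound on $X_1$ give

$$\|h\|_p\le C\|X_1\alpha\|_p\le Cn^{1/p-1/2}\|h\|.\tag{11}$$

Thus the numbers $u_s=\sqrt n\,|h_s|/\|h\|$ satisfy $\frac1n\sum_su_s^p\le C$. Using $u^2\log^2u\le C(1+u^p)$, we conclude that

$$\|\sigma(h)-g(\|h\|/\sqrt n)h\|^2\le[g]^2\,\frac{\|h\|^2}n\sum_su_s^2\log^2u_s\le C[g]^2\|h\|^2.$$

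This completes the proof. ∎

## C Proofs for Section 5

*Proof of Theorem 10.* Let $F$ be $r$-local with finite spillage. Theorem 6 applies with $\varepsilon=\operatorname{spill}(F)$, and the triangle inequality gives

$$\kappa(\phi)\le C\operatorname{spill}(F)+\operatorname{dist}(\phi_F,\phi).$$

This proves the lower bound. For the upper bound, take any $g$ with $[g]<\infty$ and apply Theorem 7 to $\sigma(t)=t\,g(\sqrt n\,|t|)$. Rescaling the argument does not change $[g]$. The spillage of $\sigma$, and the distance of its response from $h\mapsto g(\|h\|)h$, are therefore both $O([g])$.

Once $r$ reaches the hop diameter, the map $F=\phi\circ P_{\mathcal H}$ is $r$-local and has zero cost. ∎

*Proof of Corollary 11.* Constant gains give $\kappa(\phi)\le\min_a\|\phi-aI\|$. Restricting to $\|h\|=1$ gives the reverse inequality, with $a=g(1)$. For a nontrivial orthogonal projection, the minimum is $1/2$. ∎

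*Proof of Corollary 12.* Suppose that a response satisfies (1) and is within distance $b$ of $h\mapsto g(\|h\|)h$. Then $g(\|h\|)\ge\frac34-b$ and $g(\rho\|h\|)\le\frac14+b$, so

$$\tfrac12\le2b+[g]\log\rho.\tag{12}$$

Theorem 6 now gives $\operatorname{spill}(F)\ge c/\log\rho$.

Conversely, take $\theta=2/\log\rho$ and any harmonic $h$ with $\|h\|=\sqrt n$. The gain of $\sigma_\theta$ equals $2^{-\theta/2}$ at 1 and is at most $e^{-2}<1/4$ at $\rho$. By Theorem 7, $\sigma_\theta$ has spillage $O(\theta)$ and satisfies (1) once $\rho\ge C$. ∎

*Proof of Corollary 13.* Take a harmonic $h$ with $\|h\|=\sqrt n$. Since $2<p\le6$, we have

$$|\tanh u-u|\le\min(|u|,|u|^3)\le|u|^{p/2}.$$

By (11), $\|\tanh(th)-th\|\le Ct^{p/2-1}\|th\|$. This is at most $\|th\|/4$ for a constant $t=t_0\le1$. Also, $\|\tanh(4h)\|\le\sqrt n=\|4h\|/4$. Thus $\phi$ satisfies (1) at $t_0h$ with $\rho=4/t_0$. Inequality (12) gives $\kappa(\phi)\ge c$, and Theorem 10 gives the lower bound.

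For the construction, the nonzero spectrum of $L_k$ lies in $[c/N^2,C]$ by Lemma 14(i). A rescaled Chebyshev polynomial $q$ of degree $O(N\log(2/\eta))$ satisfies $q(0)=1$ and $|q|\le\eta$ on this interval. The matrix $H=q(L_k)$ is a simplicial convolutional filter, because the two terms of $L_k$ annihilate each other.

Let $F(x)=H\tanh(Hx)$. For $x$ in $\mathcal G$ or $\mathcal C$, we have $\|F(x)\|\le\|Hx\|\le\eta\|x\|$. For $h\in\mathcal H$, we have $P_{\mathcal H}F(h)=P_{\mathcal H}\tanh(h)$ and $\|(I-P_{\mathcal H})F(h)\|\le\eta\|h\|$. ∎
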